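# A Phase Transition near the Gaussian Boundary: Exact Minimax Risk in the Hypergeometric Family with Unknown Bounded Volatility

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately the shape parameter $c$ of Lawford's hypergeometric family can be estimated when every observation has its own unknown scale. The location is known, and the squared scales are arbitrary numbers in a known interval $[1,r]$, $r>1$. The parameter space is $[3/2,\,3/2+\tau n^{-\beta}]$, where $c=3/2$ is the Gaussian boundary, $\tau>0$ and $0\le\beta<1$. For $\beta=0$, root-$n$ estimation is impossible: the minimax mean squared error is asymptotic to an explicit constant times $(\log n)^{1+2\tau}/n$. For $0<\beta<1$ it is asymptotic to
$$2\tau r\,\gamma(\beta,r)\,\frac{\log n}{n^{1+\beta}},$$
where $\gamma$ comes from an obstacle problem that is solved in elliptic integrals. The constant has a phase transition at $\beta_*=1/K\{1/(2r-1)\}$, with $K$ the complete elliptic integral of the first kind. For $0<\beta<1$, the risk is asymptotic to the worst-case risk of an oracle who knows the distribution of the scales if and only if $\beta\ge\beta_*$. The critical exponent tends to $2/\pi$ as $r\to\infty$.

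## 1 Introduction

A large observation can come from a heavy-tailed shock or from a Gaussian shock on a volatile day. Empirical work usually separates the two by fitting a volatility model and studying its residuals, so its conclusions about tails depend on that model. It is useful to know how much can be learned without one.

Lawford (2026) studies the distribution functions
$$G_c(z)=\frac12+z\,\frac{\Gamma(c-1/2)}{2\sqrt2\,\Gamma(c)}\,{}_1F_1\!\left(\frac12;c;-\frac{z^2}2\right),\qquad c\ge\frac32 .$$
The member $c=3/2$ is standard normal, and the others have density tails $(c-3/2)|z|^{-3}$. He obtains root-$n$ minimum-distance theory for i.i.d. data, at the boundary and in the interior, and applies it descriptively to returns before and after GARCH filtering. I ask how far this theory can be extended to unknown volatility, and how far its accuracy can be improved near the boundary.

Let
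$$X_i=\sigma_iZ_i,\qquad Z_i\overset{\text{i.i.d.}}{\sim}G_c,\qquad 1\le\sigma_i^2\le r,\qquad i=1,\dots,n. \tag{1}$$
The number $r>1$ is known. The $\sigma_i$ are unknown constants, subject to no smoothness condition. Any known range that is bounded and bounded away from zero reduces to this one by rescaling. Fix $\tau>0$ and $0\le\beta<1$, put $\theta_n=\tau n^{-\beta}$ and $\mathcal C_n=[3/2,\,3/2+\theta_n]$, and define
$$\mathcal R_n=\inf_{\widehat c}\ \sup_{c\in\mathcal C_n}\ \sup_{\sigma_1,\dots,\sigma_n}\mathrm E(\widehat c-c)^2 .$$

The main result evaluates $\mathcal R_n$ up to a factor $1+o(1)$. On a fixed parameter space,
$$\mathcal R_n\sim\frac{\tau}{2(1+2\tau)\Gamma(1+\tau)^2}\,\frac1n\left\{\frac{2r\log n}{K(1/r)}\right\}^{1+2\tau},\qquad\beta=0, \tag{2}$$
where $K(k)=\int_0^1\{(1-t^2)(1-k^2t^2)\}^{-1/2}dt$. Thus the root-$n$ rate is lost for every $r>1$, but only by a power of $\log n$. Near the Gaussian boundary,
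$$\mathcal R_n\sim2\tau r\,\gamma(\beta,r)\,\frac{\log n}{n^{1+\beta}},\qquad0<\beta<1. \tag{3}$$
This is smaller by a power of $n$ than the risk of the minimum-distance estimator with known volatility. The function $\gamma$ equals $\beta$ when $\beta\ge\beta_*$ and exceeds $\beta$ otherwise. If the scales are drawn from a known distribution, the worst-case risk is (3) with $\beta$ in place of $\gamma$. Ignorance of that distribution therefore raises the worst-case risk to first order exactly when $\beta<\beta_*$.

The transition comes from two competing constraints. An estimating function must have small variance under the Gaussian bulk, which constrains its Laplace transform on a vertical line. It must also have small bias at every admissible volatility, which constrains the same transform on a real segment. Close to the Gaussian boundary, the first constraint alone determines the risk. Farther away, it ceases to bind on part of the line, and the segment matters too.

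The paper is related to three literatures. The first concerns incidental parameters (Neyman and Scott, 1948; Kiefer and Wolfowitz, 1956). The closest results there are Ishwaran's (1996, 1999) optimal rates for Weibull mixtures under moment conditions and his examples of vanishing information in semiparametric mixtures. The second concerns heavy-tailed or high-variance contamination of a known Gaussian law. Cai and Wu (2014) and Arias-Castro and Huang (2018) find detection boundaries, and Battey, McCullagh and Xiang (2024) describe the likelihood at the boundary. Those papers have no unknown mixing distribution in the Gaussian component, and it is this nuisance that produces the transition here. I know of no earlier form of (2) or (3).

The third literature supplies the methods. The duality between lower bounds and estimating functions follows Donoho and Liu (1991) and Polyanskiy and Wu (2019), and the latter also combine it with complex analysis. Mellin inversion is standard for multiplicative noise (Belomestny and Goldenshluger, 2020). Building small rational functions from Green potentials goes back to work on Zolotarev's problem (Saff and Totik, 1997).

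Section 2 collects properties of the family. Section 3 solves the obstacle problem. Section 4 gives the minimax theorems, the information bound and the estimator. Section 5 concludes, and Appendix A contains the proofs.

## 2 The hypergeometric family with unknown volatility

Write $\theta=c-3/2$, $v_i=\sigma_i^2$ and $Y_i=X_i^2/2$. By symmetry the $Y_i$ are sufficient. Lawford's beta-precision representation states that $Z_i$ is a standard normal variable divided by $\sqrt{\Lambda_i}$, for an independent $\Lambda_i\sim\mathrm{Beta}(1,\theta)$, with $\Lambda_i\equiv1$ when $\theta=0$. Hence $Y=vW/\Lambda$ with $W\sim\mathrm{Gamma}(1/2)$, and $Y$ has density
$$f_{\theta,v}=\mathrm E\,k_{v/\Lambda},\qquad k_v(y)=(\pi vy)^{-1/2}e^{-y/v}.$$
For $R>0$ and $0<\lambda_0<1$, the sub-density of $Y/R$ on $\{\Lambda\le\lambda_0\}$ is
$$\frac{\theta v}{R}\int_0^{\lambda_0R/v}\Big(\frac a{\pi y}\Big)^{1/2}e^{-ay}\Big(1-\frac{av}R\Big)^{\theta-1}da. \tag{4}$$
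The integral is at most $\{2(1-\lambda_0)y^2\}^{-1}$. For each $y$, it tends to $1/(2y^2)$ as $R\to\infty$, uniformly in $\theta\in[0,\tau]$ and $v\in[1,r]$.

Let $\|\varphi\|_*^2=\int_0^\infty\varphi(y)^2(y^{1/2}+y^2)\,dy$. This norm dominates the $L^1$ norm up to a constant. A dot denotes $\partial/\partial\theta$, and $C$ denotes constants that do not depend on $n$.

**Lemma 2.1 (Density bounds).** *Uniformly in $0\le\theta\le\tau$:*

(i) *$\|f_{\theta,v}\|_*+\|v\,\partial_vf_{\theta,v}\|_*\le C(v^{-1/4}+v^{1/2})$ for all $v>0$.*

(ii) *The map $\theta\mapsto f_{\theta,v}$ is twice continuously differentiable, pointwise and in $\|\cdot\|_*$. The norms of both derivatives are bounded for $v$ in compact subsets of $(0,\infty)$.*

(iii) *$f_{\theta,1}(y)\ge\theta/\{C(y^{1/2}+y^2)\}$ and $f_{\theta,v}\ge k_v/C$.*

(iv) *The derivative satisfies*
$$\dot f_{\theta,1}=\int_1^\infty(f_{\theta,v}-f_{\theta,1})\,\frac{v^{-1-\theta}}{v-1}\,dv .$$

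**Remark 2.2 (Role of the upper bound).** If $\Lambda'\sim\mathrm{Beta}(1+\theta,h)$ is independent of $\Lambda$, comparison of moments gives $\Lambda\Lambda'\sim\mathrm{Beta}(1,\theta+h)$. Thus $G_c$ with random squared scale $1/\Lambda'\ge1$ is exactly $G_{c+h}$. Without some restriction on large volatilities, $c$ is not identified.

Let $\mathcal H=L^2((0,\infty),y^{-2}dy)$, with norm $\|\cdot\|$, and write $\widehat m(\xi)=\int_0^\infty m(y)y^{-\xi-1}dy$. Plancherel's identity reads $\|m\|^2=(2\pi)^{-1}\int|\widehat m(\frac12+iy)|^2dy$. The operator $(\mathcal A_\theta m)(y)=\mathrm E\,m(y/\Lambda)$ is bounded on $\mathcal H$ and multiplies $\widehat m$ by
$$A_\theta(\xi)=\mathrm E\Lambda^{-\xi}=\frac{\Gamma(1-\xi)\Gamma(1+\theta)}{\Gamma(1+\theta-\xi)} .$$
Put $e(\xi)=\mathrm EW^\xi=\Gamma(\frac12+\xi)/\sqrt\pi$ and
$$\Omega(\theta)=\frac{4^{1+2\theta}}{2(1+2\theta)\Gamma(1+\theta)^2}.$$
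The next lemma is an inequality of Wiener–Hopf type. It supplies the gamma-function factor in (2).

**Lemma 2.3 (A sharp inequality).** *Let $\theta\ge0$. If $m\in\mathcal H$ is real and $w=\mathcal A_\theta m$ vanishes on $(0,1)$, then*
$$\|m\|^2\ge2\,\Omega(\theta)\,\{e(1+\theta)\,\widehat w(1+\theta)\}^2 .$$
*The ratio of the two sides can be made arbitrarily close to one with a non-zero, non-negative $w\in C_c^\infty(1,\infty)$.*

## 3 The obstacle problem

This section defines $\gamma$ and identifies it as the slope of a least superharmonic majorant. For $0<t_1<t_2$, let
$$q(t)=\{(1-t^2/t_1^2)(1-t^2/t_2^2)\}^{-1/2}.$$
Given $b>0$, put $z_b(t)=bt+\frac2\pi\arctan t$. Choose $t_1,t_2$ by $z_b(t_1)=2$ and $z_b(t_2)=2r$, and set
$$S_b=\frac{t_1t_2}{\sqrt{(1+t_1^2)(1+t_2^2)}}<1,\qquad J_b=\int_0^{t_1}q(t)\,z_b'(t)\,dt>2 .$$
With $\beta_*=1/K\{1/(2r-1)\}$, define
$$\gamma(\beta,r)=\begin{cases}1/\{2K(1/r)\},&\beta=0,\\[2pt]1/(J_b-S_b),\ \text{ where } b\text{ solves }S_b/(J_b-S_b)=\beta,&0<\beta<\beta_*,\\[2pt]\beta,&\beta_*\le\beta<1 .\end{cases} \tag{5}$$
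In the middle case $\gamma=\beta/S_b>\beta$. Let $\mathbb H=\{\Re z>0\}$, and consider the constraints
$$u\ge0,\qquad u\ge\beta\ \text{ on }\{\Re z=1\},\qquad u\ge1+\beta\ \text{ on }[2,2r]. \tag{6}$$

**Proposition 3.1 (Solution of the obstacle problem).** *Formula (5) defines a unique number $\gamma\in(0,1]$. There is a bounded continuous superharmonic function $u$ on $\mathbb H$, symmetric under conjugation, that satisfies (6) and has the following properties.*

(i) *It is harmonic on $\{0<\Re z<1\}$, and $u(z)\le\Re z$.*

(ii) *$u(x)/x\to\gamma$ as $x\downarrow0$, and $u(x)\ge\gamma\min(x,1)$ for $0<x\le2r$.*

(iii) *If $0\le\eta<1$ and $\widetilde u$ is superharmonic on $\{\Re z>\eta\}$ and satisfies (6) there, then $\widetilde u\ge u-\eta$.*

**Remark 3.2 (Wide volatility ranges).** The critical exponent is about $0.618$ at $r=2$ and increases to $2/\pi$. Fix $b$ and put $\alpha=\arctan t_1$. As $r\to\infty$, we have $S_b\to\sin\alpha$ and $J_b\to\frac\pi2bt_1+\sin\alpha=\pi-\alpha+\sin\alpha$. The middle branch of (5) therefore tends to the elementary curve
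$$\beta=\gamma\sin(1/\gamma),\qquad1/\pi<\gamma<2/\pi .$$

The estimator uses a rational function whose modulus is at most about $n^{-u/2}$ on the two constraint sets.

**Lemma 3.3 (A rational filter).** *For each $\epsilon\in(0,1)$ there are $\epsilon_1\in(0,1/4)$ and real rational functions $B_n$, vanishing at infinity and with poles in $\{\Re z\le-1\}$, with the following properties.*

(i) *$L_n=-B_n'(0)$ satisfies $2L_n/\log n\to\widetilde\gamma\in(0,\gamma+2\epsilon]$.*

(ii) *$|B_n|^2\le n^{-\beta-\epsilon_1}$ on $\{\Re z=1-2\epsilon_1\}$, and $|B_n|^2\le n^{-1-\beta-\epsilon_1}$ on $[2,2r]$.*

(iii) *$B_n(\lambda/L_n)\to e^{-\lambda}$ locally uniformly in $\mathbb C$, and $|B_n(\lambda/L_n)|\le C$ on $\{\Re\lambda\ge-1\}$ for large $n$.*

## 4 Minimax inference

### 4.1 Exact risk and the phase transition

Let $\theta_\infty=\lim\theta_n$, which is $\tau$ if $\beta=0$ and zero otherwise.

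**Theorem 4.1 (Exact minimax risk).** *In model (1), for fixed $r>1$, $\tau>0$ and $0\le\beta<1$,*
$$\mathcal R_n\sim V_n:=\Omega(\theta_\infty)\,\frac{\theta_n}n\,\{r\,\gamma(\beta,r)\log n\}^{1+2\theta_\infty}.$$
*In particular, (2) and (3) hold.*

For comparison, suppose that the unobserved $\sigma_i^2$ are i.i.d. from a known law $\Pi$ on $[1,r]$, independently of the $Z_i$. The worst-case oracle risk is
$$\mathcal R_n^\circ=\sup_\Pi\ \inf_{\widehat c}\ \sup_{c\in\mathcal C_n}\mathrm E(\widehat c-c)^2 .$$

**Theorem 4.2 (Oracle risk and phase transition).** *For fixed $r\ge1$, $\tau>0$ and $0<\beta<1$, we have $\mathcal R_n^\circ\sim2r\beta\,\theta_n\log n/n$. Consequently, for $r>1$,*
$$\frac{\mathcal R_n}{\mathcal R_n^\circ}\longrightarrow\begin{cases}1/S_b>1,&0<\beta<\beta_*,\\1,&\beta_*\le\beta<1,\end{cases}$$
*with $b$ as in (5).*

**Remark 4.3 (Comparison with minimum distance).** Under the standard normal null, Lawford's estimator satisfies $\sqrt n(\widehat c_n-3/2)\Rightarrow\max(0,Z)$ with $Z$ a non-degenerate normal variable. Even after projection onto $\mathcal C_n$, its risk is therefore at least a constant times $\min(n^{-1},\theta_n^2)$. For every $0<\beta<1$, this exceeds $V_n$ by a power of $n$.

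### 4.2 The information bound

The lower bound offsets a change in $c$ by a change in the law of the volatility. Put
$$\rho=e^{-\sqrt{\log n}},\qquad\Pi_0=(1-\rho)\delta_1+\rho\delta_r,\qquad p=\int f_{\theta_n,v}\,\Pi_0(dv).$$

**Proposition 4.4 (A least favourable direction).** *Fix $\epsilon\in(0,1/4)$. Let $M=n^{(1-\epsilon)(1+\beta)/2}$ and $R=(1-3\epsilon)r\gamma\log n$. There are signed measures $\mu_n$ on $[1,r]$, with total mass zero and total variation at most $2M$, such that $g_n=\dot f_{\theta_n,1}+\int f_{\theta_n,v}\,\mu_n(dv)$ satisfies*
$$\int\frac{g_n^2}p\le\frac{1+o(1)}{\Omega(\theta_\infty)\,\theta_n\,R^{1+2\theta_\infty}} .$$

### 4.3 An estimator that attains the bound

Fix $\epsilon\in(0,1)$. Take $B_n$ and $L_n$ from Lemma 3.3, and now set $R=2rL_n$. Take $w$ from Lemma 2.3 at $\theta=\theta_\infty$, with ratio at most $1+\epsilon$, and let $\phi(y)=y^{-1/2}w(y)$. Define $\phi_n$ on $[0,\infty)$ by
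$$\int_0^\infty\phi_n(y)e^{-\lambda y}dy=B_n(\lambda/L_n)\int_0^\infty\phi(y+1)e^{-\lambda y}dy. \tag{7}$$
Put $w_n(y)=y^{1/2}\phi_n(y)$. For $0\le s\le\tau$, let
$$m_{n,s}(y)=\frac1{2\pi i}\int_{\Re\xi=1/2}\frac{\widehat w_n(\xi)}{A_s(\xi)}\,y^\xi\,d\xi,\qquad\Psi_n(s)=\frac1n\sum_{i=1}^nm_{n,s}(Y_i/R). \tag{8}$$
At the true value of $s$, division by $A_s$ removes the beta factor. The filter $B_n$ then makes the remaining Gaussian expectation negligible at every volatility. Let $\widehat\theta$ be the smallest $s\in[0,\theta_n]$ with $\Psi_n(s)\le0$, or $\theta_n$ if there is none, and put $\widehat c=3/2+\widehat\theta$.

**Proposition 4.5 (Risk of the estimator).** *In model (1), the maximal risk of $\widehat c$ over $c\in\mathcal C_n$ and all admissible scales is at most*
$$\{(1+\epsilon)(1+2\epsilon/\gamma)^{1+2\theta_\infty}+o(1)\}\,V_n .$$

**Corollary 4.6 (Predictable volatility).** *Allow $\sigma_i^2\in[1,r]$ to be any predictable process in a filtration $(\mathcal F_i)$, where $Z_i$ is $\mathcal F_i$-measurable and independent of $\mathcal F_{i-1}$. The minimax risk over this class lies between $\{1+o(1)\}V_n$ and $\{r+o(1)\}V_n$.*

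## 5 Conclusion

With known location and a known bounded volatility range, the hypergeometric shape parameter can be estimated without a volatility model. On a fixed parameter space this costs a power of $\log n$, which no estimator can avoid. Near the Gaussian boundary the rate is the same as with known volatility, and the constant changes form at the exponent $\beta_*$.

These are first-order results whose approximations improve only with $\log n$, so they make no finite-sample claim. The oracle comparison is between worst-case risks, and the estimator uses $r$ and $\mathcal C_n$. The range $\beta\ge1$, unknown location, and the exact constant for predictable volatility are not treated.

## Appendix A: Proofs

Three standard results are used. The first two are in Ransford (1995), and the third is in Gill and Levit (1995).

- *Maximum principle.* A subharmonic function on an open subset of $\mathbb H$ is non-positive if it is bounded above and has non-positive upper limit at every finite boundary point.
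- *Riesz decomposition.* A non-negative superharmonic function on $\mathbb H$ is its greatest harmonic minorant plus $\int\mathsf G(z,\zeta)\,\nu(d\zeta)$. Here $\nu$ is its Riesz measure and $\mathsf G(z,\zeta)=\log|(z+\bar\zeta)/(z-\zeta)|$.
- *Van Trees inequality.* Suppose that densities $p_h(y)$ are absolutely continuous in $h$, satisfy $\int\partial_hp_h=0$, and have Fisher information at most $\mathcal I$ on an interval of length $l$. Any estimator of $h$ from $n$ i.i.d. observations has maximal risk at least $(n\mathcal I+4\pi^2/l^2)^{-1}$.

### Proof of Lemma 2.1

Scaling gives (i) for $k_v$. Minkowski's inequality extends it to $f_{\theta,v}$, since $\mathrm E\Lambda^{-1/2}\le C$. Integrating the derivative bound gives, locally uniformly in $v$,
$$\|f_{\theta,v/\lambda}-f_{\theta,v}\|_*\le C(1-\lambda)\lambda^{-1/2},\qquad0<\lambda<1. \tag{9}$$
Apply (9) at $\theta=0$ in the identity
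$$f_{\theta,v}=k_v+\theta\int_0^1(k_{v/\lambda}-k_v)(1-\lambda)^{\theta-1}d\lambda. \tag{10}$$
Differentiation in $\theta$ introduces only powers of $\log(1-\lambda)$, so dominated convergence proves (ii) in norm. The pointwise statement follows in the same way, because $|k_{v/\lambda}(y)-k_v(y)|=O(1-\lambda)$ for fixed $y$.

For (iii), restrict the mixture to $\Lambda\le1/2$ for the first bound, and use $k_{v/\lambda}\ge\lambda^{1/2}k_v$ for the second.

For (iv), the product identity in Remark 2.2 gives
$$f_{\theta+h,1}-f_{\theta,1}=\frac1{\mathrm B(1+\theta,h)}\int_0^1(f_{\theta,1/\lambda}-f_{\theta,1})\lambda^\theta(1-\lambda)^{h-1}d\lambda .$$
Divide by $h$ and let $h\downarrow0$, using (9) and $h\,\mathrm B(1+\theta,h)\to1$. Then substitute $v=1/\lambda$. ∎

### Proof of Lemma 2.3

Since $w\in\mathcal H$ vanishes on $(0,1)$, $\widehat w$ belongs to the Hardy space $H^2$ of $\{\Re\xi>1/2\}$. Put $F(\xi)=\widehat w(\xi)/A_\theta(1-\xi)$. The factor $1/A_\theta(1-\xi)$ is holomorphic and $O(|\xi|^\theta)$ on that half-plane. On its boundary $1-\xi=\bar\xi$, so $|F|=|\widehat m|$ there.

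For $a>0$, the function $F(\xi)(1+a\xi)^{-\theta}$ therefore belongs to $H^2$ and has norm at most $\|m\|$. Evaluation at $1+\theta$ has norm $(1+2\theta)^{-1/2}$ on $H^2$. Letting $a\downarrow0$ gives
$$\widehat w(1+\theta)^2\le\frac{A_\theta(-\theta)^2}{1+2\theta}\,\|m\|^2 .$$
The duplication formula gives $e(1+\theta)A_\theta(-\theta)=2^{-1-2\theta}(1+2\theta)\Gamma(1+\theta)$, and the inequality follows.

Equality holds for $w(y)=(1-1/y)^\theta\mathbf 1\{y>1\}$, for which $F(\xi)=1/(\xi+\theta)$. By Stirling's formula, $\|\mathcal A_\theta^{-1}w\|$ is equivalent to the $L^2$-Sobolev norm of order $\theta$ of $x\mapsto e^{-x/2}w(e^x)$. Translate this function slightly to the right, mollify it, and apply a smooth cut-off. This approximates it in that norm by non-negative elements of $C_c^\infty(0,\infty)$. Both sides of the inequality are continuous under the approximation. ∎

### Proof of Proposition 3.1

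*A building block.* For any $0<t_1<t_2$, take the branch of $q$ on the first quadrant with $q(0)=1$. It has the following properties:

- $\Im q>0$ in the open quadrant, and $q(t)=O(|t|^{-2})$ at infinity;
- $q\ge1$ on $(0,t_1)$, while $q$ is imaginary on $(t_1,t_2)$ and real on $(t_2,\infty)$;
- $q(iy)$ is positive and decreasing in $y>0$.

Extend
$$\omega_{t_1,t_2}(t)=\frac{1}{t_1K(t_1/t_2)}\,\Re\int_0^tq$$
to $\mathbb H$ by conjugation symmetry. By reflection it is harmonic off $[t_1,t_2]$. It is bounded and continuous, equals one on $[t_1,t_2]$, and vanishes on the imaginary axis. Its normal derivative on that axis is at most $1/\{t_1K(t_1/t_2)\}$, with equality at the origin.

*The case $\beta=0$.* Take $u=\omega_{2,2r}$.

*The case $\beta\ge\beta_*$.* Take $u=\beta\Re z$ for $\Re z\le1$, and $u=\beta+\omega_{1,2r-1}(z-1)$ for $\Re z\ge1$. The horizontal derivative is $\beta$ to the left of $\{\Re z=1\}$ and at most $\beta_*$ immediately to its right. Hence $u$ is superharmonic across this line.

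*The case $0<\beta<\beta_*$.* As $b\downarrow0$, we have $bt_1\to1$, $bt_2\to2r-1$, $S_b\to1$ and
$$J_b=bt_1K(t_1/t_2)+\frac2\pi\int_0^{t_1}\frac{q(t)}{1+t^2}\,dt\longrightarrow\frac1{\beta_*}+1 .$$
As $b\to\infty$, $S_b\to0$. By continuity some $b$ solves the equation in (5). For this $b$, $\gamma S_b=\beta$ and $\gamma J_b=1+\beta$.

Write $z_b'(t)=b(t^2+y_0^2)/(t^2+1)$ with $y_0^2=1+2/(\pi b)$. The segment $i(-1,1)$ is mapped onto the imaginary axis. For $y>1$,
$$z_b(iy)=1+i\{by+\tfrac2\pi\operatorname{artanh}(1/y)\}.$$
The imaginary part decreases from infinity to a value $h_b>0$ at $y_0$, and then increases to infinity. By the argument principle, $z_b$ is the Schwarz–Christoffel map of $\mathbb H$ onto $\mathbb H$ with the two slits $\{1+iy:|y|\ge h_b\}$ removed. The left bank of the upper slit corresponds to $1<y<y_0$, and the right bank to $y>y_0$.

Let $F(t)=\gamma\int_0^tq\,z_b'$ on the first quadrant. Define $u(z_b(t))=\Re F(t)$ and extend by symmetry. Since $q(i)=S_b$,
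$$(F-\beta z_b)'=\gamma\{q-q(i)\}z_b' .$$
This derivative is holomorphic at $i$ and real on the imaginary axis. Thus $\Re F=\beta\Re z_b$ on that axis, and $\Re F$ is bounded near $i$. It is also bounded at infinity, where $F'=O(|t|^{-2})$.

It follows that $u$ is bounded and continuous. It equals $0$ on the imaginary axis, $\beta$ on the slits, and $\gamma J_b=1+\beta$ on $[2,2r]$. Elsewhere it is harmonic. For $z=x+iy$ in the first quadrant,
$$\partial_xu-i\,\partial_yu=\gamma q(t).$$
Since $\Im q>0$, $u$ decreases in $|y|$, so $u\ge\beta$ on the gap between the slits. Since $q(iy)$ decreases, $\partial_xu$ jumps downwards across each slit. The gradient is bounded near the slits, including their tips, so $u$ is superharmonic there.

*Completion.* In each case, the maximum principle gives $0\le u\le1+\beta$. Hence $u$ is also superharmonic at points of $[2,2r]$, where it attains its maximum. The formulas above give (6) and (ii).

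Moreover, $u$ is harmonic off a closed set on which it equals the lower bound in (6). The maximum principle for $u-\widetilde u$ off that set proves (iii) for $\eta=0$. In particular $u$, and therefore $\gamma$, does not depend on the choice of $b$. Taking $\widetilde u=\Re z$ gives $u\le\Re z$ and $\gamma\le1$. Thus $u-\eta\le0$ on $\{\Re z=\eta\}$, and the same argument proves (iii) for $\eta>0$. ∎

### Proof of Lemma 3.3

The greatest harmonic minorant of $u$ is bounded and lies between $0$ and $\Re z$, so it is zero. Hence $u=\int\mathsf G(\cdot,\zeta)\,\nu(d\zeta)$, with $\nu$ symmetric and supported in $\{\Re\zeta\ge1\}$. Fatou's lemma applied to $u(x)/x$ gives $\int2\Re(1/\zeta)\,d\nu\le\gamma$.

Let $D$ be the union of $[2,2r]$ and $\{\Re z=1,\ |1+z|\le e^{2/\epsilon}\}$. The continuous functions $\int_{|\zeta|\le T}\min(\mathsf G,T)\,d\nu$ increase to $u$ as $T\to\infty$. By compactness, one of them satisfies (6) on $D$ with error less than $\epsilon/8$.

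The truncated kernel is uniformly continuous on compact sets. We can therefore replace the truncated measure by a symmetric finite sum $\sum_j\alpha_j\delta_{\zeta_j}$, with $\alpha_j>0$ and $\Re\zeta_j\ge1$, so that the error is less than $\epsilon/4$ and $\sum_j2\alpha_j\Re(1/\zeta_j)\le\gamma+\epsilon$. Then
$$u_1(z)=\epsilon\log|1+z|+\sum_j\alpha_j\mathsf G(z,\zeta_j)$$
exceeds $1+\beta+\epsilon/4$ on $[2,2r]$, and exceeds $\beta+\epsilon/4$ on all of $\{\Re z=1\}$. The set $\{\Re z\ge0:\ u_1\le\beta+\epsilon/4\}$ is compact. It therefore misses $\{\Re z=1-2\epsilon_1\}$ for some $\epsilon_1\in(0,\epsilon/4)$.

Set $N_0=\lceil\frac\epsilon2\log n\rceil$, $N_j=\lceil\frac{\alpha_j}2\log n\rceil$ and
$$B_n(z)=(1+z)^{-N_0}\prod_j\left(\frac{1-z/\zeta_j}{1+z/\bar\zeta_j}\right)^{N_j}.$$
Then $|B_n|^2\le n^{-u_1}$ on $\mathbb H$ and $L_n=N_0+\sum_j2N_j\Re(1/\zeta_j)$, which proves (i) and (ii).

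There are $O(L_n)$ factors, each of modulus at most $1+C/L_n$ on $\{\Re z\ge-1/L_n\}$. Also $\log B_n(\lambda/L_n)=-\lambda+O(1/L_n)$ on compact sets. This proves (iii). ∎

### Proof of Proposition 4.4

Write $\theta=\theta_n$.

*Step 1: duality.* The functions $\dot f_{\theta,1}+\int f_{\theta,v}\,\mu(dv)$, where $\mu$ has total variation at most $M$ on $[1,r]$, form a compact convex subset of $L^2(1/p)$. Let $g$ be its element of least norm, let $d$ be that norm, and let $\mu$ be a corresponding measure. It suffices to bound $d$. Indeed, replacing $\mu$ by $\mu-\mu([1,r])\Pi_0$ at most doubles the variation, and it replaces $g$ by its orthogonal projection $g-p\int g$.

Suppose $d>0$. Put $m=\sqrt\theta\,g/(pd)$ and $\psi(v)=\int mf_{\theta,v}$. Then $\int m^2p=\theta$, and minimality of $g$ gives
$$\sqrt\theta\,d\le\int m\dot f_{\theta,1}-M\sup_{[1,r]}|\psi| . \tag{11}$$
Lemma 2.1(iii) and the Cauchy–Schwarz inequality give
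$$\int|m\varphi|\le C\|\varphi\|_*\quad\text{for every }\varphi. \tag{12}$$
Consequently $\sup_{[1,r]}|\psi|\le C/M$.

*Step 2: the effect of the Gaussian bulk.* Let $\bar\psi(v)=\int|m|f_{\theta,v}$. By (12), $\bar\psi(v)\le C(v^{-1/4}+v^{1/2})$. I claim that
$$\bar\psi(2r)\le n^{-\beta/2+o(1)}. \tag{13}$$
Let $2r\le v\le2r(1+1/\log n)$. For $y\le4r\log n$, we have $k_v^2/k_r\le Cy^{-1/2}$. Since $p\ge\rho k_r/C$, this range contributes at most $C(\theta/\rho)^{1/2}(\log n)^{1/4}$ to $\int|m|k_v$. By (12), the range $y>4r\log n$ contributes $O(1/n)$.

Now $\bar\psi(2r)=\mathrm E\int|m|k_{2r/\Lambda}$, and the preceding bounds apply on $\{1/\Lambda\le1+1/\log n\}$. On the complement, (12) bounds the integral by $C\Lambda^{-1/2}$, and the density of $\Lambda$ is at most $C\theta\log n$. This proves (13).

*Step 3: propagation of smallness.* The formula for $k_{2r/z}$ extends $z\mapsto\psi(2r/z)$ holomorphically to $\mathbb H$. With $x=\Re z$,
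$$|z^{-1/2}\psi(2r/z)|\le x^{-1/2}\bar\psi(2r/x)\le C(x^{-1/4}+x^{-1}).$$
Hence there is a constant $C_0\ge1$ such that, for every $\eta\in(0,1)$,
$$H(z)=\eta\,z^{-1/2}\psi(2r/z)/C_0$$
is bounded by one on $\{\Re z>\eta\}$. It is also bounded by $n^{-\beta/2+o(1)}$ on $\{\Re z=1\}$ and by $C/M$ on $[2,2r]$.

Let $\ell=\frac12(1-2\epsilon)\log n$. For large $n$, uniformly in $\eta$, the function $-\ell^{-1}\log|H|$ satisfies (6). It is superharmonic unless $H\equiv0$, in which case the next bound is trivial. Apply Proposition 3.1(ii)–(iii) at $x=2r/v$, with $\eta=\epsilon\gamma\min(x,1)$. This gives
$$|\psi(v)|\le Cv^{1/2}\exp\{-R/\max(v,2r)\},\qquad v\ge1. \tag{14}$$

*Step 4: rescaling.* Put
$$\widetilde m_n(y)=R^{-1/2}m(Ry),\qquad P_n(y)=\min\{R^2p(Ry)/\theta,\ 1/(2y^2)\}.$$
Then $\int\widetilde m_n^2P_n\le1$. By (4), $P_n\to1/(2y^2)$ pointwise. By Lemma 2.1(iii), $1/P_n\le C(y^{1/2}+y^2)$.

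From any subsequence, extract a further one along which $\widetilde m_n\sqrt{P_n}$ converges weakly in $L^2(dy)$. Write the limit as $m_\infty(y)/(\sqrt2y)$, so that $\|m_\infty\|^2\le2$. For fixed $a>0$, Lemma 2.1(ii) and dominated convergence give $f_{\theta,a}/\sqrt{P_n}\to\sqrt2\,yf_{\theta_\infty,a}$ in $L^2(dy)$. Therefore
$$R^{-1/2}\psi(Ra)=\int\widetilde m_nf_{\theta,a}\longrightarrow\psi_\infty(a):=\mathrm E\,w_\infty(aW),\qquad w_\infty=\mathcal A_{\theta_\infty}m_\infty .$$

By (14), $|\psi_\infty(a)|\le Ca^{1/2}e^{-1/a}$. Thus $\int_0^\infty w_\infty(y)y^{-1/2}e^{-\lambda y}dy=O(e^{-\lambda})$ as $\lambda\to+\infty$. The entire function
$$\lambda\mapsto\int_0^1w_\infty(y)\,y^{-1/2}e^{\lambda(1-y)}dy$$
is then of exponential type and bounded on both coordinate axes. By the Phragmén–Lindelöf and Liouville theorems it is constant, and its limit at $-\infty$ is zero. Hence $w_\infty=0$ almost everywhere on $(0,1)$.

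*Step 5: the limit of the score.* By Lemma 2.1(iv),
$$\int m\dot f_{\theta,1}=\int_1^\infty\frac{\psi(v)-\psi(1)}{v-1}\,v^{-1-\theta}dv .$$
On $[1,2r]$, the function $\psi$ is $C$-Lipschitz by (12) and Lemma 2.1(i), and $|\psi|\le Ce^{-R/(2r)}$ by (14). The integrand there is at most $Ce^{-R/(4r)}(v-1)^{-1/2}$ in modulus. This part of the integral is smaller than a negative power of $n$, and so is the contribution of $\psi(1)$ on $(2r,\infty)$.

In the remaining term substitute $v=Ra$. The bound (14) justifies dominated convergence, and
$$R^{1/2+\theta}\int m\dot f_{\theta,1}\longrightarrow\int_0^\infty\psi_\infty(a)\,a^{-2-\theta_\infty}da=e(1+\theta_\infty)\,\widehat w_\infty(1+\theta_\infty).$$
Fubini's theorem applies in the last equality because $w_\infty\in\mathcal H$ vanishes on $(0,1)$. By Lemma 2.3, the limit is at most $\Omega(\theta_\infty)^{-1/2}$. Since $R^{\theta-\theta_\infty}\to1$ and the first subsequence was arbitrary, (11) proves the proposition. ∎

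### Proof of Proposition 4.5

All estimates below are uniform in $\theta,s\in[0,\theta_n]$ and in volatilities in $[1,r]$.

*Step 1: regularity.* The rational factor in (7) is the Laplace transform of a real integrable function on $[0,\infty)$. Thus $\phi_n$ exists and is real; extend it by zero to the negative axis. By Lemma 3.3(iii) and Cauchy's estimates, each derivative of $B_n(\lambda/L_n)$ is uniformly bounded on the imaginary axis and converges locally uniformly to that of $e^{-\lambda}$. Fourier inversion gives $\phi_n\to\phi$ in the Schwartz space of $\mathbb R$.

All derivatives of $\phi_n$ vanish at zero. Taylor's formula and integration by parts now show that $\widehat w_n$ is entire and that
$$\sup\,(1+|\xi|)^j\,|\widehat w_n(\xi)-\widehat w(\xi)|\to0$$
on every vertical strip, for every $j$. The function $1/A_s$ and its $s$-derivatives grow at most polynomially on $0\le\Re\xi\le3/4$. Moving the contour in (8) to the two edges of that strip gives
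$$|\partial_s^jm_{n,s}(y)|\le C\min(y^{3/4},1),\qquad j=0,1,2. \tag{15}$$
Also $m_{n,0}=w_n$, and $m_{n,s}\to m_s:=\mathcal A_s^{-1}w$ uniformly.

*Step 2: Gaussian expectations.* With $\lambda=R/v$, we have $\lambda/L_n\in[2,2r]$. Hence (7) and Lemma 3.3(ii) give
$$|\mathrm Ew_n(vW/R)|=\sqrt{\lambda/\pi}\,\Big|\int\phi_ne^{-\lambda y}dy\Big|\le C\sqrt R\,n^{-(1+\beta+\epsilon_1)/2}. \tag{16}$$
For $1\le x\le r/(1-\epsilon_1)$, we have $R/x\ge2L_n(1-\epsilon_1)$. Plancherel's identity on $\Re\lambda=L_n(1-2\epsilon_1)$ and Lemma 3.3(ii) give
$$\mathrm Ew_n(xW/R)^2\le C\sqrt R\int\phi_n^2\,e^{-2L_n(1-2\epsilon_1)y}dy\le C\sqrt R\,n^{-\beta-\epsilon_1}. \tag{17}$$

*Step 3: the second moment.* Split according to whether $\Lambda>1-\epsilon_1$. On that event use (17) and $|m_{n,\theta}-w_n|\le C\theta y^{3/4}$, which follows from (15). The contribution to $\mathrm Em_{n,\theta}(Y/R)^2$ is
$$O(\sqrt R\,n^{-\beta-\epsilon_1}+\theta^2R^{-3/2})=o(\theta_n/R).$$
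On the complement use (4), (15) and dominated convergence. Together these give
$$\mathrm Em_{n,\theta}(Y/R)^2\le\frac{\theta_nv}{2R}\{\|m_\theta\|^2+o(1)\}. \tag{18}$$

*Step 4: the drift.* Under parameter $\theta$, Fubini's theorem gives
$$\mathrm Em_{n,s}(Y/R)-\mathrm Ew_n(vW/R)=\frac1{2\pi i}\int_{\Re\xi=1/2}\widehat w_n(\xi)\,e(\xi)\Big\{\frac{A_\theta(\xi)}{A_s(\xi)}-1\Big\}\Big(\frac vR\Big)^\xi d\xi,$$
where
$$\frac{A_\theta(\xi)}{A_s(\xi)}=\frac{\Gamma(1+\theta)\,\Gamma(1+s-\xi)}{\Gamma(1+s)\,\Gamma(1+\theta-\xi)} .$$
Move the contour to $\Re\xi=3/2+s$. The only possible pole crossed is at $1+s$. On the new line the expression in braces is at most $C|\theta-s|(1+|\xi|)^C$ in modulus, by Stirling's formula and the mean value theorem in $\theta$. The residue theorem yields
$$\mathrm Em_{n,s}(Y/R)=\mathrm Ew_n(vW/R)+(\theta-s)(v/R)^{1+s}\{\Delta(s,\theta)+o(1)\}, \tag{19}$$
where
$$\Delta(s,\theta)=\frac{\widehat w(1+s)\,e(1+s)\,\Gamma(1+\theta)}{\Gamma(1+s)\,\Gamma(1+\theta-s)} .$$
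The function $\Delta$ is continuous. Since $w\ge0$ is non-zero, $\Delta$ is bounded below by a positive constant for $s\le\theta+1/2$.

*Step 5: inversion.* Let $\mathcal M_n=\Psi_n-\mathrm E\Psi_n$. By (15) and Hoeffding's inequality on a grid, the event
$$\sup_s\{|\mathcal M_n(s)|+|\mathcal M_n'(s)|\}\le n^{-1/4}$$
has probability $1-O(n^{-3})$. Write $\bar v_s=n^{-1}\sum_iv_i^{1+s}$. On this event, (16) and (19) give $|\Psi_n(\theta)|\le2n^{-1/4}$ for large $n$, and
$$\Psi_n(s)=\Psi_n(\theta)+(\theta-s)D_n(s),\qquad D_n(s)=\bar v_sR^{-1-s}\{\Delta(s,\theta)+o(1)\}.$$
The $o(1)$ term has a non-random bound.

If $\theta+1/2\le\theta_n$, then $\Psi_n(\theta+1/2)<0$. Hence $\widehat\theta\le\theta+1/2$ in all cases. By the definition of $\widehat\theta$, we have $\Psi_n(\widehat\theta)\le0$ if $\widehat\theta<\theta$, and $\Psi_n(\widehat\theta)\ge0$ if $\widehat\theta>\theta$. Either way,
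$$|\widehat\theta-\theta|\,D_n(\widehat\theta)\le|\Psi_n(\theta)| .$$
This first gives $|\widehat\theta-\theta|\le n^{-1/5}$, and then $D_n(\widehat\theta)=\bar v_\theta R^{-1-\theta}\{\Delta(\theta,\theta)+o(1)\}$.

Square and take expectations, using (16) for the bias and (18) for the variance:
$$\mathrm E(\widehat\theta-\theta)^2\le\frac{\bar v_0}{\bar v_\theta^{\,2}}\,\frac{\theta_nR^{1+2\theta}}n\left\{\frac{\|m_\theta\|^2}{2\Delta(\theta,\theta)^2}+o(1)\right\}+o(\theta_n/n). \tag{20}$$
Here $\bar v_0\le\bar v_\theta^{\,2}$. The ratio in braces is continuous on $[0,\tau]$, and it is at most $(1+\epsilon)\Omega(\theta_\infty)$ at $\theta_\infty$. If $\beta=0$, values of $\theta$ bounded away from $\tau$ contribute a smaller power of $R$. If $\beta>0$, then $\theta\to0$ and $R^{2\theta}\to1$ uniformly. Since $R\sim r\widetilde\gamma\log n$ with $\widetilde\gamma\le\gamma+2\epsilon$, the proposition follows. ∎

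### Proof of Theorem 4.1

Letting $\epsilon\downarrow0$ in Proposition 4.5 gives $\limsup\mathcal R_n/V_n\le1$.

For the lower bound, use the notation of Proposition 4.4 and put $h_n=n^{-(1-\epsilon/2)(1+\beta)/2}$. Since $\beta<1$, we may take $\epsilon$ so small that $h_n=o(\theta_n)$. Also $h_nM=o(\rho)$ and $V_n=o(h_n^2)$.

Choose a probability measure $\bar\mu_n$ on $[1,r]$ with $|\mu_n|\le2M\bar\mu_n$. For $-h_n\le h\le0$ and large $n$,
$$\Pi^{(h)}=(1-\rho)\Pi_0+\rho\bar\mu_n+h\mu_n$$
is a probability measure. Set $\theta=\theta_n+h$ and draw the $v_i$ independently from $\Pi^{(h)}$. The $Y_i$ are then i.i.d. with density $p_h=\int f_{\theta_n+h,v}\,\Pi^{(h)}(dv)$. Risks in this submodel are averages of risks in (1), so its minimax risk is at most $\mathcal R_n$.

Since $h\le0$, the $\mathrm{Beta}(1,\theta_n+h)$ density is at least $1+h/\theta_n$ times the $\mathrm{Beta}(1,\theta_n)$ density. Thus $p_h\ge\{1-o(1)\}p$. Lemma 2.1(ii) gives
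$$\|\partial_hp_h-g_n\|_*\le C(\rho+h_nM)=O(\rho).$$
By Lemma 2.1(iii), the norm of this difference in $L^2(1/p)$ is $O(\rho\,\theta_n^{-1/2})$. As $\rho$ tends to zero faster than every power of $1/R$, Proposition 4.4 yields
$$\sup_h\int\frac{(\partial_hp_h)^2}{p_h}\le\frac{1+o(1)}{\Omega(\theta_\infty)\,\theta_nR^{1+2\theta_\infty}} .$$
The van Trees inequality gives $\liminf\mathcal R_n/V_n\ge(1-3\epsilon)^{1+2\theta_\infty}$. Let $\epsilon\downarrow0$. ∎

### Proof of Theorem 4.2

*Lower bound.* Take the known law to be $\Pi_0$. Drop the constraint on $[2,2r]$ from (6). By the maximum principle, $u=\beta\min(\Re z,1)$ then has properties (ii) and (iii) of Proposition 3.1 with $\gamma=\beta$.

Repeat the proof of Proposition 4.4 with $\mu=0$, $g=\dot f_{\theta_n,1}$ and $R=(1-3\epsilon)r\beta\log n$. Inequality (11) becomes the identity $\sqrt\theta\,d=\int m\dot f_{\theta,1}$. The bound $\sup_{[1,r]}|\psi|\le C/M$ was used only to verify the dropped constraint, so (14) and Steps 4–5 remain valid, also when $r=1$. Hence
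$$\int\dot f_{\theta_n,1}^{\,2}/p\le\{1+o(1)\}/(2\theta_nR).$$
Apply the van Trees argument above with $\Pi^{(h)}\equiv\Pi_0$, and let $\epsilon\downarrow0$.

*Upper bound.* Given $\Pi$, let $\bar v=\int v\,d\Pi$, $R=(1+\epsilon)r\beta\log n$ and $Q(\theta)=\Pr_\theta(Y>R)$. Then $Q(0)\le e^{-R/r}=o(\theta_n/R)$, and $|Q''|\le C$ by Lemma 2.1(ii). By (10), uniformly in $\Pi$,
$$Q'(0)=\int\!\!\int_0^1\frac{\Pr(\lambda R/v<W\le R/v)}{1-\lambda}\,d\lambda\,\Pi(dv)\sim\frac{\bar v}{2R}.$$
Indeed, the range $\lambda>1/2$ is exponentially small in $R$. On the rest, substitute $a=\lambda R/v$ and use $\mathrm EW=1/2$.

Thus $Q'\sim\bar v/(2R)$ throughout $[0,\theta_n]$, and $Q(\theta_n)\sim\theta_n\bar v/(2R)$. Project the empirical frequency of $\{Y>R\}$ onto $[Q(0),Q(\theta_n)]$ and apply $Q^{-1}$. The resulting estimator has risk at most
$$\frac{Q(\theta_n)}{n\min_{[0,\theta_n]}(Q')^2}\sim\frac{2\theta_nR}{n\bar v}\le\frac{2\theta_nR}n .$$
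Let $\epsilon\downarrow0$. The limit of $\mathcal R_n/\mathcal R_n^\circ$ follows from Theorem 4.1 and (5). ∎

### Proof of Corollary 4.6

Constant sequences are predictable, so Theorem 4.1 gives the lower bound. For the upper bound, centre each summand of $\Psi_n$ by its conditional expectation in Step 5 of the proof of Proposition 4.5. Equations (16), (18) and (19) hold conditionally on $\mathcal F_{i-1}$. Azuma's inequality replaces Hoeffding's, and the centred summands are orthogonal. Use $\bar v_\theta\ge1$ before taking expectations, and $v_i\le r$ in (18). This gives (20) with $\bar v_0/\bar v_\theta^{\,2}$ replaced by $r$. Let $\epsilon\downarrow0$. ∎

## References

Arias-Castro, E. and Huang, R. (2018). The sparse variance contamination model. arXiv:1807.10785.

Battey, H., McCullagh, P. and Xiang, D. (2024). Non-standard boundary behaviour in two-component mixture models. arXiv:2407.20162.

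Belomestny, D. and Goldenshluger, A. (2020). Nonparametric density estimation from observations with multiplicative measurement errors. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 56, 36–67.

Cai, T. T. and Wu, Y. (2014). Optimal detection of sparse mixtures against a given null distribution. *IEEE Transactions on Information Theory* 60, 2217–2232.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Annals of Statistics* 19, 633–667.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Ishwaran, H. (1996). Uniform rates of estimation in the semiparametric Weibull mixture model. *Annals of Statistics* 24, 1572–1585.

Ishwaran, H. (1999). Information in semiparametric mixtures of exponential families. *Annals of Statistics* 27, 159–177.

Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Annals of Mathematical Statistics* 27, 887–906.

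Lawford, S. (2026). Gaussian boundary inference in a hypergeometric heavy-tailed family. arXiv:2609.20393.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16, 1–32.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

Saff, E. B. and Totik, V. (1997). *Logarithmic Potentials with External Fields*. Springer.
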